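\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eF}{\epsilon_F}
\newcommand{\eG}{\epsilon_G}
\newcommand{\Pn}{\mathbb{P}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Rate Double Robustness under Dependent Left Truncation without Strict Overlap:\\ A Necessary and Sufficient Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a prevalent cohort, the entry time and the event time are often dependent through covariates. For this setting Wang, Ying and Xu proved that a cross-fitted doubly robust estimator of a mean transformed survival time is efficient. Their theorem requires strict overlap. It also requires a bound on an integral of one nuisance error against the increments of the other, which a product of convergence rates does not provide. We remove both requirements. Let $\eF,\eG\ge n^{-1/2}$ be the errors of the two estimated distribution functions, and let $\omega(u)$ bound the fraction of subjects whose chance of being sampled is at most $u$, with $\int_0^1\omega(u)u^{-2}du<\infty$. We construct an estimator that is efficient whenever $r_n=\inf_{0<u\le1}\{\eF\eG/u+\omega(u)\}=o(n^{-1/2})$, and prove that otherwise no procedure is uniformly efficient. The minimax rate is $n^{-1/2}+\min(r_n,\eF,\eG)$. We also treat the boundary case $\omega(u)\asymp u$, which arises under stationary incidence. There, under a condition on relative errors, the same Wald interval remains valid and the estimator attains the rate $(\log n/n)^{1/2}$ with the optimal constant.
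\end{abstract}

\section{Introduction}

A prevalent cohort enrolls only those subjects who are still free of the event at entry, so short event times are underrepresented. The loss is most severe near the time origin. For example, if disease onsets occur at a constant rate, the chance of being sampled is proportional to the survival time, and patients who die soon after onset are almost never seen.

Without covariates, the effect of such small sampling probabilities is well understood. Let $F$ and $G$ be the distribution functions of the event time and the truncation time. Woodroofe (1985) and Stute and Wang (2008) obtained root-$n$ limits for the product-limit estimator under the condition $\int dF/G<\infty$.

When covariates induce dependence between the two times, Vakulenko-Lagun et al.\ (2022) proposed inverse probability weighting. Wang, Ying and Xu (2022), hereafter WYX, derived the efficient influence curve (EIC). Their Theorem 3 states that the resulting cross-fitted estimator is efficient, under two restrictive conditions. The first is strict overlap: sampling probabilities must be bounded away from zero. The second is that a \emph{cross integral}, of the error in $F$ against the increments of the error in $1/G$, is $o(n^{-1/2})$. Ying (2023) explains why this is hard to verify: the natural bound involves a total variation error, which does not vanish for step function estimators. The extension to censoring and treatment effects by Wang, Ying and Xu (2024) retains both conditions. The remainder of Morenz, Wolock and Carone (2024) also contains cross integrals.

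In this paper we remove both conditions and determine what must replace them. Our estimator evaluates the risk sets only at finitely many landmark times, equally spaced in the estimated value of $\log\{G/(1-F)\}$. It is efficient under a single condition, which involves only the two error rates and the degree of overlap, and this condition is necessary. Under strict overlap it reduces to the ordinary product condition $\eF\eG=o(n^{-1/2})$, under which the estimator of WYX can fail to be root-$n$ consistent. If a fraction $O(u^p)$ of subjects have sampling probability below $u$, with $p>1$, it becomes $\eF\eG=o(n^{-1/2-1/(2p)})$. We assume no smoothness beyond continuity in time.

We remark that weak overlap has been studied extensively for treatment effects (Khan and Tamer, 2010; Ma and Wang, 2020), and the use of a vanishing trimming threshold comes from that literature. The closest work there is Dorn (2025), who gives rate conditions for Wald intervals based on a thresholded doubly robust estimator. Truncation differs in that excluded subjects leave no covariate record, and both nuisance parameters are functions of time. Our lower bound is posed in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). It hides heterogeneity among many covariate values, in the manner of Robins and Ritov (1997).

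Section 2 fixes notation. Section 3 introduces weak overlap and the landmark estimating function. Section 4 gives the main theorem and its converse, Section 5 treats the boundary case, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

\section{Notation and Preliminaries}

Let $Q>0$ be the truncation time, $T>0$ the event time and $Z$ the covariates. In the full data, that is, before truncation, $Z$ has law $H$, and $T$ and $Q$ have continuous conditional distribution functions $F(\cdot|z)$ and $G(\cdot|z)$. Put $S=1-F$. We usually omit the argument $z$.

We observe $n$ independent copies of $O=(Q,T,Z)$ from its law $P$ given $Q<T$. The symbols $E$, $\pr$ and $\|\cdot\|$ denote expectation, probability and the $L^2$ norm under $P$. The symbols $E^*$ and $\pr^*$ refer to the law $dF\,dG\,dH$. Estimated nuisance functions are held fixed in these expectations. A sample average is written $\Pn$.

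The estimand is $\theta=E^*\{\nu(T)\}$, where $\nu$ has bounded variation. This covers survival probabilities and restricted means; the proofs of WYX also integrate by parts against $d\nu$. For a function $\zeta$ of bounded variation, let
\[
m(t)=\int_0^t\zeta\,dF,\qquad \mu=m(\infty),\qquad a(t)=m(t)/S(t).
\]
Replacing $F$ by an estimate $\hat F$ gives $\hat S$, $\hat m$ and $\hat a$.

\section{Weak overlap, influence curve and double robustness}

\subsection{Weak overlap}

We keep the model of WYX and weaken their overlap assumption.

\begin{assumption}[Conditional quasi-independence]\label{A1}
$dP(q,t,z)=\one(q<t)\,dF(t|z)\,dG(q|z)\,dH(z)/\beta$, where $\beta=\pr^*(Q<T)$.
\end{assumption}

\begin{assumption}[Weak overlap]\label{A2}
There is a nondecreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(0+)=0$ such that, for all $t$ and $z$,
\[
F(t|z)\le\omega\{G(t|z)\},\qquad 1-G(t|z)\le\omega\{S(t|z)\}.
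\]
Also $F(\tau_1|z)=0$ and $G(\tau_2|z)=1$ for given $0\le\tau_1<\tau_2\le\infty$.
\end{assumption}

\begin{assumption}[Integrability]\label{A3}
$\int_0^1\omega(u)u^{-2}du<\infty$.
\end{assumption}

One may always take $\tau_1=0$ and $\tau_2=\infty$; other values only shorten the interval on which errors are measured. Enlarging $\omega$ if necessary, we assume throughout that $\omega(1/8)=1$.

Strict overlap requires $G(\tau_1|z)$ and $S(\tau_2|z)$ to be at least some $\delta_0>0$, and gives $\omega(u)=\one(u\ge\delta_0\wedge1/8)$. Without covariates, Assumptions \ref{A2} and \ref{A3} hold for some $\omega$ exactly when Woodroofe's integral $\int dF/G$ and its mirror image $\int dG/S$ are finite. To see this, take $\omega(u)$ to be the larger of $\pr^*\{G(T)\le u\}$ and $\pr^*\{S(Q)\le u\}$ for $u<1/8$; the converse is \eqref{tail} below.

\subsection{Efficient influence curve}

Written as a linear function of $\zeta$, the estimating function of WYX is
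\begin{equation}\label{U}
U(\zeta)=\frac{\zeta(T)}{G(T)}+\frac{a(Q)}{G(Q)}+\int_Q^T a\,d(1/G).
\end{equation}
Their identification of the EIC remains valid under weak overlap.

\begin{proposition}[Efficient influence curve]\label{P1}
Under Assumptions \ref{A1}--\ref{A3}, $E\{U(\zeta)\}=E^*\{\zeta(T)\}/\beta$, and $U(\zeta)^2$ is uniformly integrable over all laws with the same $\omega$. The EIC of $\theta$ is $\varphi=\beta U(\nu-\theta)$, so the efficiency bound is $\sigma^2=E(\varphi^2)<\infty$.
\end{proposition}

\subsection{Doubly robust estimating function}

Let $\hat F$ and $\hat G$ be continuous conditional distribution functions that satisfy Assumption \ref{A2}. Remark \ref{R1} shows how to arrange this. Choose integers $N,L\ge1$, and put $J=NL$ and $\gamma=2^{-N}$. For each $z$ and each $|j|\le J$, define the \emph{landmark} $t_j$ by
\[
s_j=\min\{t:\hat G(t)=2^{j/L}\hat S(t)\},\qquad t_j=(s_j\vee\tau_1)\wedge\tau_2 .
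\]
Thus $1/L$ is a mesh and $\gamma$ is a trimming level. Let
\[
W_j=\one(Q\le t_j)/\hat G(t_j),\qquad V_j=\{\zeta(T)+\hat a(t_j)\}\one(T>t_j),
\]
and define
\begin{equation}\label{Uhat}
\hat U(\zeta)=\sum_{j=-J}^{J}W_jV_j-\sum_{j=-J}^{J-1}W_jV_{j+1}.
\end{equation}
A subject who is at risk at no landmark contributes zero. If the only landmarks are $\tau_1$ and $\tau_2$, then $\hat U(1)$ has the form of the doubly robust capture--recapture function of Das, Kennedy and Jewell (2021), with the two lists $\{Q\le\tau_1\}$ and $\{T>\tau_2\}$.

We measure errors on an absolute ($\kappa=0$) or a relative ($\kappa=1$) scale:
\[
d_F(z)=\sup_{\tau_1\le t\le\tau_2}\frac{|\hat F(t)-F(t)|}{\{\hat S(t)\vee\gamma\}^\kappa},\qquad
d_G(z)=\sup_{\tau_1\le t\le\tau_2}\frac{|\hat G(t)-G(t)|}{\{\hat G(t)\vee\gamma\}^\kappa}.
\]
The case $\kappa=0$ gives the errors used by WYX. Put $\lambda=2^N$ if $\kappa=0$ and $\lambda=N$ if $\kappa=1$. The symbol $\lesssim$ hides constants that depend only on $\omega$ and on the supremum and variation of $\zeta$.

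\begin{theorem}[Product bias]\label{T1}
If Assumption \ref{A1} holds and both $(F,G)$ and $(\hat F,\hat G)$ satisfy Assumption \ref{A2}, then
\[
\bigl|E\{\hat U(\zeta)\}-E^*\{\zeta(T)\}/\beta\bigr|\lesssim L\lambda\,\|d_F\|\,\|d_G\|+\omega(2\gamma).
\]
\end{theorem}

\section{Estimation}

\subsection{Estimating equation}

We use cross-fitting (Chernozhukov et al., 2018). Split the sample into a fixed number of folds of nearly equal size. For each subject, compute \eqref{Uhat}, including the landmarks, from estimates $\hat F$ and $\hat G$ trained on the other folds. Set
\[
\hat\theta=\frac{\Pn\hat U(\nu)}{\Pn\hat U(1)},\qquad
\hat\sigma^2=\frac{\Pn\{\hat U(\nu-\hat\theta)^2\}}{\{\Pn\hat U(1)\}^2}.
\]

\begin{assumption}[Error rates]\label{A4}
In each fold, $\hat F$ and $\hat G$ are continuous and satisfy Assumption \ref{A2}. Moreover $\|d_F\|=O_p(\eF)$ and $\|d_G\|=O_p(\eG)$, where $n^{-1/2}\le\eF,\eG\le1$ and $\eF\eG\to0$.
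\end{assumption}

\begin{remark}\label{R1}
For $\kappa=0$, the first sentence of Assumption \ref{A4} can be enforced on arbitrary estimates, including step functions, without changing their rates. The continuous pairs that satisfy Assumption \ref{A2} have a dense sequence in the supremum norm. For each $z$, replace $(\hat F,\hat G)$ by the first member $(\tilde F,\tilde G)$ for which $\sup|\tilde F-\hat F|/\eF+\sup|\tilde G-\hat G|/\eG$ is within $1$ of its infimum, with suprema over $[\tau_1,\tau_2]$. Comparison with the true pair shows that the new error for $F$ is at most $2d_F+\eF(1+d_G/\eG)$, and symmetrically for $G$.
\end{remark}

\subsection{Rate double robustness with cross-fitting}

Define
\[
B_n=L\lambda\,\eF\eG+\omega(2\gamma),\qquad
r_n=\inf_{0<u\le1}\Bigl\{\frac{\eF\eG}{u}+\omega(u)\Bigr\}.
\]
In the following theorem $P$ may change with $n$, provided that $\omega$ does not. The conclusions are therefore uniform in $P$.

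\begin{theorem}[Rate double robustness]\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A4} hold.

(i) If $B_n\to0$, then $\hat\theta-\theta=O_p(n^{-1/2}+B_n)$.

(ii) If $N,L\to\infty$ and $B_n=o(n^{-1/2})$, then
\begin{equation}\label{AL}
\hat\theta-\theta=\Pn\varphi+o_p(n^{-1/2})
\end{equation}
and $\hat\sigma^2-\sigma^2=o_p(1)$. Hence $\hat\theta$ is efficient, and $n^{1/2}(\hat\theta-\theta)/\hat\sigma$ is asymptotically standard normal if $\sigma$ is bounded away from zero.

(iii) For $\kappa=0$, one can choose $N$ and $L$ so that $B_n\le8r_n$. If $r_n=o(n^{-1/2})$, one can choose them so that the conditions of (ii) hold.
\end{theorem}

There are three main special cases.
\begin{itemize}
\item Under strict overlap $r_n\asymp\eF\eG$, so $\eF\eG=o(n^{-1/2})$ suffices. Raising two vanishing rates to at least $n^{-1/2}$ preserves this condition. The fixed choice $L=2^N\asymp\log n$ costs a factor $\log^2n$ in the condition.
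\item If $\omega(u)=\min(1,Au^p)$ with $p>1$, then $r_n\asymp(\eF\eG)^{p/(p+1)}$, and the condition is $\eF\eG=o(n^{-1/2-1/(2p)})$.
\item For relative errors take $\gamma\asymp n^{-1/2}$. Assumption \ref{A3} implies $\omega(u)=o(u)$, so $L\eF\eG\log n=o(n^{-1/2})$ with $L\to\infty$ suffices for every such $\omega$.
\end{itemize}

\begin{remark}\label{R2}
The change of estimator is needed even under strict overlap and without covariates. Substitute $(\hat F,\hat G)$ in \eqref{U}, and put $b=\hat aS-m$ and $\rho=G/\hat G-1$. By Fubini's theorem and integration by parts, $\beta$ times the mean of the result is
\[
\int(1+\rho)\,dm+\int\hat aS\,d\rho=\mu+\int b\,d\rho .
\]
Let $Q$ and $T$ be uniform on $(0,2)$ and $(1,3)$, and let $\zeta(t)=\one(t>2)-1/2$. Take a smooth nonzero $\chi$, compactly supported in $(1,2)$, with $|\chi|\le1/4$. For small $\epsilon$, both $\hat F=F+\epsilon\chi\cos(t/\epsilon)$ and $\hat G=G+\epsilon\chi\sin(t/\epsilon)$ are distribution functions. On $(1,2)$ we have $b=-(\hat F-F)/(2\hat S)$ and $\rho'=-\chi\cos(t/\epsilon)/G+O(\epsilon)$. Hence
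\[
\int b\,d\rho\sim\frac{\epsilon}{4}\int\frac{\chi^2}{GS}\,dt .
\]
With $\epsilon=n^{-1/3}$ this bias has order $n^{-1/3}$, whereas Theorem \ref{T2} gives efficiency.

The same identity shows that a small cross integral does not dispense with the ordinary product. If $1/\hat G-1/G$ equals a constant $c$ on an interval outside which $b=0$, then the cross integral vanishes, but $\int b\,d\rho=c\int b\,dG$. Accordingly, Assumption 7 of Wang, Ying and Xu (2024) bounds both the product and the cross integrals.
\end{remark}

\subsection{Necessity of the rate condition}

Take $\kappa=0$, $\tau_1=0$, $\tau_2=\infty$ and $\theta=\pr^*(T>2)$, and let $Z$ range over the nonnegative integers. Fix any $\omega$ satisfying Assumption \ref{A3}, and any rates as in Assumption \ref{A4}. Let $\mathcal M_n$ consist of the triples $(P,\hat F,\hat G)$, with nonrandom $\hat F$ and $\hat G$, that satisfy the hypotheses of Theorem \ref{T1} and have $\|d_F\|\le\eF$ and $\|d_G\|\le\eG$. A \emph{procedure} $\tilde\theta$ is any function of the sample and of $(\hat F,\hat G)$. It may depend on $\omega$, $\eF$ and $\eG$.

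\begin{theorem}[Sharpness]\label{T3}
Let $R_n=n^{-1/2}+\min(r_n,\eF,\eG)$.

(i) Some procedure has error $O_p(R_n)$ uniformly over $\mathcal M_n$. For an absolute constant $c>0$, every procedure satisfies $\sup_{\mathcal M_n}\pr(|\tilde\theta-\theta|\ge cR_n)\ge1/4$.

(ii) A procedure satisfying \eqref{AL} uniformly over $\mathcal M_n$ exists if and only if $r_n=o(n^{-1/2})$.
\end{theorem}

\section{Estimation in the boundary case}

Assumption \ref{A3} fails if $F$ and $G$ both have positive densities at the origin. To cover this case, let $\zeta=\nu-\theta$ and
\[
\sigma_n^2=\beta E^*\left[\frac{\zeta(T)^2\,\one\{G(T)>\gamma\}}{G(T)}+\frac{\mu(Z)^2\,\one\{S(Q)>\gamma\}}{S(Q)}\right].
\]

\begin{theorem}[Boundary case]\label{T4}
Fix $P$. Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold with $\omega(u)=\min(1,Au)$ and $\kappa=1$. Let $N=\lceil\frac12\log_2n\rceil$, $L\to\infty$ and $L\eF\eG=o\{(n\log n)^{-1/2}\}$, and suppose that $\liminf\sigma_n^2/\log n>0$.

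(i) The statistic $n^{1/2}(\hat\theta-\theta)/\sigma_n$ is asymptotically standard normal, and $\hat\sigma/\sigma_n\to1$ in probability.

(ii) There are laws $P_{n,h}$, $h\in\mathbb R$, with $P_{n,h}^n$ contiguous to $P^n$, that satisfy Assumptions \ref{A1} and \ref{A2} for large $n$ with $2A$ in place of $A$, and such that every estimator $\tilde\theta$ has
\[
\sup_{I\subset\mathbb R\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \frac{n}{\sigma_n^2}\,E_{n,h}\{\tilde\theta-\theta(P_{n,h})\}^2\ge1 .
\]
\end{theorem}

For example, let $Q$ be uniform on $(0,\tau)$, as under stationary incidence. Let $T$ given $Z$ be exponential, with rate $\alpha(Z)$ between two positive constants, and let $\theta$ be the survival probability at a positive time. Near the origin $\zeta=-\theta$ and $dF/G\sim\tau\alpha(Z)\,dt/t$, so
\[
\sigma_n^2\sim\tfrac12\,\beta\theta^2\tau\,E^*\{\alpha(Z)\}\log n .
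\]
The interval $\hat\theta\pm1.96\,\hat\sigma/n^{1/2}$ is the same as in the third special case of Theorem \ref{T2}. The analyst therefore need not decide between these two regimes.

\section{Discussion}

Rate double robustness under left truncation requires neither strict overlap nor control of a cross integral. What it requires is a balance between the product of the two errors and the mass of subjects who are rarely sampled.

The results have limits. Reaching the exact threshold uses tuning that depends on $\omega$ and on the error rates. The converse concerns absolute errors and is a worst-case statement, so it does not exclude gains from smoothness in $Z$. We have not treated right censoring, which Theorem 3 of WYX also excludes, and we have not studied finite-sample performance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

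Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Das, M., Kennedy, E. H. and Jewell, N. P. (2021). Doubly robust capture-recapture methods for estimating population size. arXiv:2104.14091.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{J. Amer. Statist. Assoc.} 115, 1851--1860.

Morenz, E. R., Wolock, C. J. and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

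Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.

Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. \emph{Bernoulli} 14, 604--622.

Vakulenko-Lagun, B., Qian, J., Chiou, S. H., Wang, N. and Betensky, R. A. (2022). Nonparametric estimation of the survival distribution under covariate-induced dependent truncation. \emph{Biometrics} 78, 1390--1401.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, Y., Ying, A. and Xu, R. (2022). Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836.

Wang, Y., Ying, A. and Xu, R. (2024). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.

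Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.\par}

\appendix
\section*{Supplementary Material}

\section{Preliminaries}

Fix $\delta\in(0,1/8)$ with $\omega(\delta)<1/2$. If $G(t)<\delta$, then $S(t)>1/2$. Hence $G\vee S\ge\delta$ everywhere, and likewise $\hat G\vee\hat S\ge\delta$. At a time $t^\circ$ where $G=S$, this gives $\pr^*(Q<T|Z)\ge G(t^\circ)S(t^\circ)\ge\delta^2$. Thus $H$ and the observed law of $Z$ have bounded densities with respect to each other, and $E(X|Z)\lesssim E^*\{X\one(Q<T)|Z\}$ for $X\ge0$.

By continuity and Assumption \ref{A2}, $\pr^*\{G(T)\le u|Z\}\le\omega(u)$. Writing $1/x=1/u_2+\int_x^{u_2}u^{-2}du$, we obtain, for $0\le u_1<u_2\le1$,
\begin{equation}\label{tail}
\int\one(u_1<G\le u_2)\frac{dF}{G}\le\frac{\omega(u_2)}{u_2}+\int_{u_1}^{u_2}\frac{\omega(u)}{u^2}\,du .
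\end{equation}
The same bound holds for $\int\one(u_1<S\le u_2)\,dG/S$. Under Assumption \ref{A3}, monotonicity of $\omega$ gives $\omega(u)=o(u)$ and $\sum_{k\ge0}2^k\omega(2^{1-k})<\infty$. Assumption \ref{A1} gives, for $f\ge0$,
\begin{equation}\label{ipw}
\beta E\{f(T,Z)/G(T)\}=E^*f(T,Z),\qquad \beta E\{f(Q,Z)/S(Q)\}=E^*f(Q,Z).
\end{equation}

The landmarks have three properties.
\begin{itemize}
\item[(L1)] $\hat G(t_j)\ge\delta(1\wedge2^{j/L})$ and $\hat S(t_j)\ge\delta(1\wedge2^{-j/L})$.
\item[(L2)] If $t_j>\tau_1$, then $\hat G(t_j)\le2^{j/L}$. If $t_j<\tau_2$, then $\hat S(t_j)\le2^{-j/L}$.
\item[(L3)] On $[t_{j-1},t_j]$, each of $\hat G$ and $\hat S$ changes by a factor of at most $2^{1/L}$.
\end{itemize}
For $s_j$ in place of $t_j$, these follow from the definition and from $\hat G\vee\hat S\ge\delta$. Moving $s_j$ to $t_j$ decreases neither $\hat G$ nor $\hat S$, because $\hat S(\tau_1)=\hat G(\tau_2)=1$; this gives (L1). For (L2), $t_j>\tau_1$ implies $t_j\le s_j$, and $t_j<\tau_2$ implies $t_j\ge s_j$. For (L3), the interval is a single point or lies in $[s_{j-1},s_j]$.

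By (L1), $\hat G\wedge\hat S\ge\delta\gamma$ on $[t_{-J},t_J]$. On that interval, therefore,
\begin{equation}\label{err}
|G/\hat G-1|\lesssim d_G\hat G^{\kappa-1},\qquad |S/\hat S-1|\lesssim d_F\hat S^{\kappa-1},\qquad|\hat m-m|\lesssim d_F .
\end{equation}
The last bound follows by integration by parts. We write $e=\gamma^{\kappa-1}(d_F+d_G)$, and note that $\gamma^{\kappa-1}\le\lambda$.

\section{Derivation of the EIC}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $D(t)=\int_0^ta\,dG/G^2$. Before $t^\circ$ we have $|a|\lesssim F\le\omega(G)$. After $t^\circ$ we have $G\ge\delta$ and $|a|\lesssim1/S$. By Assumption \ref{A3} and \eqref{tail}, it follows that $|a|/G\lesssim1/S$ and $\int|a|\,dG/G^2\lesssim1$. Thus
\begin{equation}\label{split}
U=\{\zeta(T)/G(T)-D(T)\}+\{a(Q)/G(Q)+D(Q)\},
\end{equation}
and the two terms are bounded by multiples of $1/G(T)$ and $1/S(Q)$. Their squares are uniformly integrable by \eqref{tail} and \eqref{ipw}.

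By Fubini's theorem, for almost every $t$ and $q$,
\begin{align*}
\int_0^tU\,dG(q)&=\zeta(t)+\int_0^t\frac{a}{G}\,dG-\int_0^tG\,dD=\zeta(t),\\
\int_q^\infty U\,dF(t)&=\int_q^\infty\frac{dm}{G}+\frac{m(q)}{G(q)}+\int_q^\infty m\,d(1/G)=\mu .
\end{align*}
The first identity gives the mean of $U$.

As in Lemma 2 of WYX, the tangent space is the closure of the centered functions $\xi=\xi_1(T,Z)+\xi_2(Q,Z)$ with $\xi_1,\xi_2$ bounded. These are the scores of the submodels that tilt $dF\,dG\,dH$ by $\exp(s\xi)$. Along such a submodel the derivative of $\theta$ is $E^*[\{\nu(T)-\theta\}\xi]$, which equals $E(\varphi\xi)$ by the two identities. By \eqref{split}, $\varphi$ lies in the tangent space, so it is the EIC.
\end{proof}

\section{Double robustness of the estimating function}

\begin{proof}[Proof of Theorem \ref{T1}]
Every term of \eqref{Uhat} vanishes unless $Q<T$, so $\beta E\hat U=E^*\hat U$. Let $\rho_j$ and $b_j$ be the values at $t_j$ of $G/\hat G-1$ and $\hat mS/\hat S-m$. Then $E^*(W_j|Z)=1+\rho_j$ and $E^*(V_j|Z)=\mu+b_j$. Since $Q$ and $T$ are independent given $Z$ under $\pr^*$,
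\[
E^*(\hat U|Z)-\mu=\sum_{j=-J}^J\rho_jb_j-\sum_{j=-J}^{J-1}\rho_jb_{j+1}+b_{-J}+\mu\rho_J .
\]
By \eqref{err}, $|\rho_j|\lesssim d_G\hat G(t_j)^{\kappa-1}$ and $|b_j|\lesssim d_F\hat S(t_j)^{\kappa-1}$. By (L1), the two sums are then bounded by a multiple of
\[
d_Fd_G\sum_{|j|\le J}2^{(1-\kappa)|j|/L}\lesssim L\lambda\,d_Fd_G .
\]

If $t_{-J}=\tau_1$, then $b_{-J}=0$. Otherwise $\hat G(t_{-J})\le\gamma$ by (L2), and there are two cases. If $G(t_{-J})\le2\gamma$, then $|b_{-J}|\lesssim(F+\hat F)(t_{-J})\le2\omega(2\gamma)$. If $G(t_{-J})>2\gamma$, then $\rho_{-J}>1$, so $|b_{-J}|\le|\rho_{-J}b_{-J}|\lesssim\lambda d_Fd_G$.

If $t_J=\tau_2$, then $\rho_J=0$. Otherwise $\hat S(t_J)\le\gamma$. If $S(t_J)\le2\gamma$, then $|\rho_J|\lesssim(2-G-\hat G)(t_J)\le2\omega(2\gamma)$. If $S(t_J)>2\gamma$, then $1<(S/\hat S)(t_J)-1\lesssim\lambda d_F$, so $|\rho_J|\lesssim d_G\lesssim\lambda d_Fd_G$.

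Integrate over $H$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Asymptotics}

\subsection{Two lemmas}

Under weak overlap the second moment of $\hat U$ can be large. We isolate the terms responsible and bound them in $L^1$ instead.

\begin{lemma}\label{Lem1}
Under the hypotheses of Theorem \ref{T1}, $\hat U=\hat U'+\hat U''$, where $E^*(|\hat U''|\mid Z)\lesssim\lambda d_Fd_G$. For each integer $M\ge0$ we have $|\hat U'|\lesssim2^M+X_M$, where
\[
E^*(X_M^2|Z)\lesssim(1+e)\sum_{M\le k<N}2^k\omega(2^{1-k}).
\]
\end{lemma}

\begin{proof}
Rearranging \eqref{Uhat} gives
\begin{equation}\label{halves}
\hat U=W_0V_0+\sum_{j<0}W_j(V_j-V_{j+1})+\sum_{j>0}V_j(W_j-W_{j-1}),
\end{equation}
where $|W_0V_0|\lesssim1$ and
\begin{align}
V_j-V_{j+1}&=\{\zeta(T)+\hat a(t_j)\}\one(t_j<T\le t_{j+1})-\{\hat a(t_{j+1})-\hat a(t_j)\}\one(T>t_{j+1}),\label{dV}\\
W_j-W_{j-1}&=\frac{\one(t_{j-1}<Q\le t_j)}{\hat G(t_j)}+\Bigl\{\frac1{\hat G(t_j)}-\frac1{\hat G(t_{j-1})}\Bigr\}\one(Q\le t_{j-1}).\label{dW}
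\end{align}

Split the first sum in \eqref{halves} into the blocks $-(k+1)L\le j<-kL$, for $0\le k<N$, and put $v_k=t_{-kL}$. Since $\hat S\ge\delta$ up to $t_0$, the increments of $\hat a$ there are bounded by a multiple of those of $\hat F$. By (L1) and \eqref{dV}, block $k$ is therefore bounded by a multiple of
\[
Y_k=2^k\one(Q\le v_k)\pi_k,\qquad \pi_k=\one(v_{k+1}<T\le v_k)+\hat F(v_k)-\hat F(v_{k+1}).
\]
Here $\sum_k\pi_k\le2$ and $E^*(\pi_k|Z)\le(F+\hat F)(v_k)$. Blocks with $v_k=\tau_1$ vanish, and we discard them. For the others, $\hat G(v_k)\le2^{-k}$ and $\hat F(v_k)\le\omega(2^{-k})$.

Call block $k$ \emph{bad} if both $G(v_k)>2\hat G(v_k)$ and $F(v_k)>2\hat F(v_k)$, and \emph{good} otherwise. This depends on the observation only through $Z$. For a bad block, \eqref{err} and (L1) give $2^kG(v_k)\le2\{(G/\hat G)(v_k)-1\}\lesssim2^{(1-\kappa)k}d_G$, and also $(F+\hat F)(v_k)\le3d_F$. Hence
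\[
\sum_{k\ \rm bad}E^*(Y_k|Z)\lesssim\lambda d_Fd_G .
\]
For a good block, whichever of the two inequalities fails, $F(v_k)\le2\omega(2^{1-k})$. Also $2^kG(v_k)\lesssim1+e$ by \eqref{err}. By the Cauchy--Schwarz inequality with weights $\pi_k$, with sums over good $k\ge M$,
\[
E^*\Bigl\{\Bigl(\sum Y_k\Bigr)^2\Bigm|Z\Bigr\}\le2\sum4^kG(v_k)E^*(\pi_k|Z)\lesssim(1+e)\sum2^k\omega(2^{1-k}).
\]

For the second sum in \eqref{halves}, use the blocks $kL<j\le(k+1)L$ and put $v_k'=t_{kL}$. By (L1) and \eqref{dW}, block $k$ is bounded by a multiple of
\[
2^k\one(T>v_k')\bigl\{\one(v_k'<Q\le v_{k+1}')+\hat G(v_{k+1}')-\hat G(v_k')\bigr\},
\]
and it vanishes if $v_k'=\tau_2$. The preceding argument applies with $(S,1-G)$ in place of $(G,F)$. Let $\hat U''$ be the sum of all bad blocks, and let $X_M$ be the sum of the bounds for the good blocks with $k\ge M$. The remaining terms total $O(2^M)$.
\end{proof}

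\begin{lemma}\label{Lem2}
Under the hypotheses of Theorem \ref{T1}, for each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $\gamma<\eta/2$,
\[
E\min(1,|\hat U-U|)\lesssim\eta+C_\eta(\|d_F\|+\|d_G\|+1/L).
\]
\end{lemma}

\begin{proof}
Under $\pr^*$, both $G(Q)$ and $S(T)$ are uniform. By Markov's inequality, we may therefore restrict attention to the event that $G(Q)\ge\eta$, $S(T)\ge\eta$ and $d_F+d_G\le\eta/2$. Put $Q'=Q\vee\tau_1$ and $T'=T\wedge\tau_2$, so that $Q'<T'$ almost surely. All of $G,S,\hat G,\hat S$ are at least $\eta/2$ on $[Q',T']$. Hence (L2) gives $[Q',T']\subset[t_{-J},t_J]$.

If $[Q,T)$ contains no landmark, then $Q$ and $T$ lie in the same interval $(t_{j-1},t_j]$. Given $Z$, the probability of this is at most a multiple of $\max_j\{F(t_j)-F(t_{j-1})\}\le1/L+2d_F$, by (L3).

Otherwise let $t_k,\dots,t_l$ be the landmarks in $[Q,T)$. They lie in $[Q',T']$, and
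\begin{align*}
\hat U&=\frac{\zeta(T)}{\hat G(t_l)}+\frac{\hat a(t_k)}{\hat G(t_k)}+\sum_{j=k+1}^l\hat a(t_j)\Bigl\{\frac1{\hat G(t_j)}-\frac1{\hat G(t_{j-1})}\Bigr\},\\
U&=\frac{\zeta(T)}{G(T')}+\frac{a(Q')}{G(Q')}+\int_{Q'}^{T'}a\,d(1/G).
\end{align*}
By (L3), $\hat a$ and $1/\hat G$ oscillate by at most $C_\eta/L$ on each of $[Q',t_k],[t_k,t_{k+1}],\dots,[t_l,T']$. The first line thus differs by at most $C_\eta/L$ from the second line evaluated at $(\hat a,\hat G)$. On $[Q',T']$, the functions $a$ and $1/\hat G$ have variation at most $C_\eta$, and $|\hat a-a|+|1/\hat G-1/G|\le C_\eta(d_F+d_G)$. Write the difference of the two integrals as $\int(\hat a-a)\,d(1/\hat G)+\int a\,d(1/\hat G-1/G)$, and integrate the last term by parts. This gives $|\hat U-U|\le C_\eta(d_F+d_G+1/L)$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

We work with $\zeta=1$ and $\zeta=\nu-\theta$, and use
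\begin{equation}\label{ratio}
\hat\theta-\theta=\Pn\hat U(\nu-\theta)/\Pn\hat U(1).
\end{equation}
In each fold we condition on the training data. Theorem \ref{T1} and Lemma \ref{Lem1} give
\begin{equation}\label{means}
E|\hat U''|=O_p(B_n),\qquad E\hat U'=E^*\zeta(T)/\beta+O_p(B_n).
\end{equation}
Since $\eF,\eG\ge n^{-1/2}$, we also have $\|e\|=O_p\{\lambda(\eF+\eG)\}=O_p(n^{1/2}B_n)$.

(i) Lemma \ref{Lem1} with $M=0$ gives $E(\hat U')^2=O_p(1+n^{1/2}B_n)$. Apply Chebyshev's inequality to $\hat U'$ and Markov's inequality to $\hat U''$, and sum over the folds. This gives $\Pn\hat U=E^*\zeta(T)/\beta+O_p(n^{-1/2}+B_n)$. The claim follows from \eqref{ratio}.

(ii) We first record a step that is also used for Theorem \ref{T4}. Suppose that $\xi$ is a function of $O$ not depending on the training data, that $E(\hat U'-\xi)^2=o_p(c_n^2)$ in each fold, and that $B_n=o(c_nn^{-1/2})$. The same two inequalities, \eqref{means}, and the bound $\Pn(\hat U'')^2\le n(\Pn|\hat U''|)^2$ then give
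\begin{equation}\label{assemble}
\Pn\hat U=E^*\zeta(T)/\beta+\Pn\xi-E\xi+o_p(c_nn^{-1/2}),\qquad \Pn(\hat U-\xi)^2=o_p(c_n^2).
\end{equation}

We verify the premise for $\xi=U$ and $c_n=1$. Now $\|d_F+d_G\|\le\|e\|=o_p(1)$. Lemma \ref{Lem2} and \eqref{means} therefore give $E\min(1,|\hat U'-U|)=o_p(1)$. By Lemma \ref{Lem1}, for each fixed $M$,
\[
E(\hat U'-U)^2\lesssim4^ME\min(1,|\hat U'-U|)+(1+\|e\|)\sum_{k\ge M}2^k\omega(2^{1-k})+E\{U^2\one(|U|>2^M)\}.
\]
Let $n\to\infty$ and then $M\to\infty$. By Assumption \ref{A3} and Proposition \ref{P1}, the left side is $o_p(1)$, so \eqref{assemble} holds.

Equations \eqref{ratio} and \eqref{assemble} yield \eqref{AL}. Uniform integrability of $U^2$ gives Lindeberg's condition for $\varphi$ and the weak law for $\Pn U^2$, even when $P$ varies with $n$. Finally, $\hat U(\nu-\hat\theta)=\hat U(\nu-\theta)-(\hat\theta-\theta)\hat U(1)$. The second part of \eqref{assemble} thus gives $\hat\sigma^2-\sigma^2=o_p(1)$.

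(iii) Choose $u\in(0,1]$ with $\eF\eG/u+\omega(u)\le2r_n$. Given $L$, choose $N$ so that $u/(4L)<\gamma\le u/(2L)$. Then $B_n\le8L^2r_n$. Take $L=1$ for the first claim and $L=\lceil(n^{1/2}r_n)^{-1/3}\rceil$ for the second. \qed

\subsection{Proof of Theorem \ref{T3}}

\emph{Upper bounds.} Theorem \ref{T2} gives the rate $n^{-1/2}+r_n$ and the sufficiency in (ii).

For the rate $\eG$, replace $\hat U(\zeta)$ by $\zeta(T)/\tilde G(T)$, where $\tilde G=\hat G\vee\eG$. With $d=d_G+\eG$, we have $|\tilde G-G|\le d$ and $G/\tilde G\le1+d/\eG$. By \eqref{tail},
\[
\Bigl|\int\zeta\,(G/\tilde G-1)\,dF\Bigr|\lesssim d(1+d/\eG),\qquad \int G\,\tilde G^{-2}dF\lesssim(1+d/\eG)^2 .
\]
Integrating over $H$ shows that the bias is $O(\eG)$ and the second moment is $O(1)$.

For the rate $\eF$, use $\zeta(T)+\hat m(Q)/\tilde S(Q)$, where $\tilde S=\hat S\vee\eF$. The corresponding integrals are $\int(\hat mS/\tilde S-m)\,dG$ and $\int S\,\tilde S^{-2}dG$, and they obey the same bounds with $F$ in place of $G$ in the subscripts. By \eqref{ratio}, the best of the three procedures has error $O_p(R_n)$.

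\medskip
\emph{Two hypotheses.} Put $\Delta=\frac12\min(r_n,\eF,\eG)$ and $u=\min(2\eF\eG/r_n,1/8)$. Then $u\Delta\le\eF\eG$. Also $\Delta\le\omega(u)$: either $u=1/8$ and $\omega(u)=1$, or the definition of $r_n$ gives $r_n\le r_n/2+\omega(u)$.

Call $Q$ early or late if it is uniform on $(0,1)$ or on $(2,3)$. Call $T$ early or late if it is uniform on $(1,2)$ or on $(3,4)$. A subject is truncated exactly when $Q$ is late and $T$ is early. Suppose first that $\eF\le\eG$, and put $w=\eG^2$. The population has three types, with the following full-data masses before normalization.
\[
\begin{array}{cc|ccc|c}
 & & Q\text{ early} & Q\text{ early} & Q\text{ late} & Q\text{ late}\\
\text{hypothesis}&\text{type} & T\text{ early} & T\text{ late} & T\text{ late} & T\text{ early}\\ \hline
0&\mathrm{I}&u\Delta&u&1-u&(1-u)\Delta\\
0&\mathrm{II}&0&w&0&0\\ \hline
1&\mathrm{I}&0&u&1-u&0\\
1&\mathrm{II}&u\Delta&w&0&0\\ \hline
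\text{both}&\mathrm{III}&1&1&0&0
\end{array}
\]
Each row is a product law for $(Q,T)$. If $x$ and $y$ are its probabilities of early $Q$ and early $T$, Assumption \ref{A2} amounts to $y\le\omega(x)$ and $1-x\le\omega(1-y)$. Since $u\Delta\le w$, every row has $y\le1/2$, so the second inequality holds. The first holds because $x=1$, or $x=u$ and $y\le\Delta$.

For types I and II, let $(\hat F,\hat G)$ be the law of type I under hypothesis 1. For type III let the estimates be exact. The total observed mass is at least $3$, and type II has mass at most $2w$. The error $d_G$ vanishes outside type II, so $\|d_G\|^2\le2w/3\le\eG^2$. Under hypothesis 0, $d_F\le\Delta\le\eF$. Under hypothesis 1, $d_F$ vanishes outside type II, where it is at most $u\Delta/w\le\eF/\eG$. Hence $\|d_F\|\le\eF$ in both cases.

If $\eG<\eF$, put $w=\eF^2$ and apply the map $(Q,T)\mapsto(4-T,4-Q)$ to types I and II and to their estimates. This preserves truncation and Assumption \ref{A2}, and interchanges $d_F$ and $d_G$.

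In either case, pooling types I and II gives the same observed masses under the two hypotheses. The mass of late $T$ is common to both and is at least $1$. The total masses are at most $6$ and differ by $(1-u)\Delta$. The two values of the estimand therefore satisfy
\begin{equation}\label{sep}
\theta^{(1)}-\theta^{(0)}\ge(1-u)\Delta/36\ge\Delta/42 .
\end{equation}

\emph{Hiding the types.} Give each subject an independent uniform index in $\{1,\dots,n^3\}$. Set $Z=0$ for type III. Otherwise set $Z=\Pi(\text{type},\text{index})$, where $\Pi$ is a bijection onto $\{1,\dots,2n^3\}$. For each $\Pi$, the covariate determines the type, so both hypotheses define members of $\mathcal M_n$. The estimates depend neither on $\Pi$ nor on the hypothesis.

Now draw $\Pi$ uniformly. The $n$ sampled indices are distinct with probability at least $1-1/(2n)$, independently of the types and times. On that event, the nonzero values of $Z$ form a uniform sample without replacement, whatever the types and times are. The two mixture laws of the sample thus have total variation distance at most $1/(2n)$.

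\medskip
\emph{Lower bound in (i).} By \eqref{sep} and the two-point testing bound, any procedure has error at least $\Delta/84$ with probability at least $1/4$ under one of these laws.

For the term $n^{-1/2}$, take $Z=0$ and $Q$ early. Let $T$ be early with probability $1/2$ or $1/2+n^{-1/2}/4$, and use the first law for the estimates. Both triples belong to $\mathcal M_n$. The sample laws have Kullback--Leibler divergence at most $1/4$, and so total variation distance below $1/2$. Under one of them the error is at least $n^{-1/2}/8$ with probability at least $1/4$. The larger of the two bounds proves (i).

\medskip
\emph{Necessity in (ii).} Suppose that $n^{1/2}r_n$ is bounded away from zero along a subsequence. Then so is $n^{1/2}\Delta$. On the laws of the two hypotheses, $\sigma$ is bounded above by Proposition \ref{P1}. It is bounded below because type III has probability at least $1/3$, and there $\varphi=\beta\{\one(T>2)-\theta\}$.

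Let $\bar\theta$ be the midpoint of $\theta^{(0)}$ and $\theta^{(1)}$. If $\tilde\theta$ satisfied \eqref{AL} uniformly, then \eqref{sep} and the central limit theorem would give $\pr(\tilde\theta\le\bar\theta)\ge1/2+c'-o(1)$ uniformly under hypothesis 0, for some $c'>0$. Under hypothesis 1 the same probability would be at most $1/2+o(1)$. This contradicts the total variation bound. \qed

\subsection{Proof of Theorem \ref{T4}}

For $\zeta=1$ or $\zeta=\nu-\theta$, let
\[
\xi=\xi_1+\xi_2,\qquad \xi_1=\frac{\zeta(T)\one\{G(T)>\gamma\}}{G(T)},\qquad \xi_2=\frac{\mu\,\one\{S(Q)>\gamma\}}{S(Q)} .
\]
We have $|\xi|\lesssim n^{1/2}$. By \eqref{tail} and \eqref{ipw}, $E|\xi|\lesssim1$ and $E\xi^2+E^*|\xi|\lesssim N$. Since $G(T)\vee S(Q)\ge\delta$ when $Q<T$, \eqref{ipw} also gives $E|\xi_1\xi_2|\lesssim1$. For $\zeta=\nu-\theta$, it follows that $\beta^2\mathrm{var}(\xi)$ and $\beta^2E\xi^2$ both equal $\sigma_n^2+O(1)$, and that $\sigma_n^2\asymp N$.

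(i) We claim that $E(\hat U'-\xi)^2=o_p(N)$. Fix a small $\eta>0$ and let $L\ge1/\eta$. We have $\|e\|=o_p(1)$, because $\eF+\eG\le2n^{1/2}\eF\eG\to0$. By Lemma \ref{Lem1} with $M=0$ and by \eqref{tail}, the covariate values with $e>\eta$ contribute at most a multiple of $N\,E\{(1+e)\one(e>\eta)\}=o_p(N)$.

Now fix $z$ with $e\le\eta$. By \eqref{err}, $G/\hat G$ and $S/\hat S$ are $1+O(\eta)$ on $[t_{-J},t_J]$. In particular no block is bad, so $\hat U'=\hat U$.

In block $k$ of the first sum in \eqref{halves}, the terms of \eqref{dV} that involve $\hat a$ contribute at most a multiple of
\[
2^k\hat F(v_k)\one(Q\le v_k)\lesssim\one(Q\le v_k,\ v_k>\tau_1).
\]
These events are nested and have $\pr^*$-probability at most $2^{1-k}$. The sum over $k$ therefore has a bounded second moment. In the second sum, the last term of \eqref{dW} contributes at most a multiple of $2^k\{1-\hat G(v_k')\}\one(T>v_k')$ to block $k$, and is handled in the same way. For $j>0$ we also have $\hat m(t_j)=\mu+O\{\eta+\hat S(t_j)\}$ and $1/\hat G(t_j)=1+O\{\hat S(t_j)\}$. Up to a term with bounded second moment, $\hat U$ therefore equals
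\begin{equation}\label{lead}
\zeta(T)\sum_{j<0}W_j\one(t_j<T\le t_{j+1})+\sum_{j>0}\{\mu+O(\eta)\}\frac{\one(T>t_j)}{\hat S(t_j)}\one(t_{j-1}<Q\le t_j).
\end{equation}

For $t\in(t_j,t_{j+1}]$, (L3) gives
\[
\int_0^t\Bigl\{\frac{\one(q\le t_j)}{\hat G(t_j)}-\frac1{G(t)}\Bigr\}^2dG(q)
=G(t_j)\Bigl\{\frac1{\hat G(t_j)}-\frac1{G(t)}\Bigr\}^2+\frac{G(t)-G(t_j)}{G(t)^2}\lesssim\frac{\eta}{G(t)} .
\]
By \eqref{tail}, its integral against $dF$ over $(t_{-J},t_0]$ is $O(\eta N)$. By (L1) and (L2), for $t>\tau_1$ the indicators $\one(t_{-J}<t\le t_0)$ and $\one\{G(t)>\gamma\}$ can differ only where $\delta\gamma/2\le G(t)\le2\gamma$ or $G(t)\ge\delta/2$. On that set $\int dF/G\lesssim1$, again by \eqref{tail}. Thus the first term of \eqref{lead} differs from $\xi_1$ by $O(\eta N+1)$ in mean square. The same calculation, with $(S,dG)$ in place of $(G,dF)$, compares the second term with $\xi_2$. As $\eta$ is arbitrary, the claim follows.

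Since $B_n\le LN\eF\eG+2A\gamma=o\{(N/n)^{1/2}\}$, equation \eqref{assemble} holds with $c_n^2=N$. For $\zeta=1$ it gives $\Pn\hat U(1)=1/\beta+o_p(1)$ and $\Pn\{\hat U(1)^2\}=O_p(N)$. For $\zeta=\nu-\theta$, Lindeberg's condition holds because $\sup|\xi|=o(n^{1/2}\sigma_n)$. Moreover $\mathrm{var}(\Pn\xi^2)\le n^{-1}\sup(\xi^2)E\xi^2\lesssim N=o(\sigma_n^4)$. Both conclusions of (i) now follow as in the proof of Theorem \ref{T2}(ii).

(ii) Take $\zeta=\nu-\theta$ and $s=h\beta/(n^{1/2}\sigma_n)$, and define $P_{n,h}$ by tilting $dF\,dG\,dH$ by $\exp(s\xi_1+s\xi_2)$. The tilt factorizes, so Assumption \ref{A1} holds. Each factor tends to one uniformly, so Assumption \ref{A2} holds with $2A$ for large $n$. The log likelihood ratio of the sample is
\[
ns(\Pn\xi-E\xi)-n\log E\exp\{s(\xi-E\xi)\}=h\,\frac{\beta n^{1/2}(\Pn\xi-E\xi)}{\sigma_n}-\frac{h^2}{2}+o(1).
\]
The family is thus locally asymptotically normal with unit information, and contiguity follows. Since $E^*\zeta(T)=0$, $E^*\{\zeta(T)\xi\}=\sigma_n^2/\beta$ and $E^*|\xi|\lesssim\sigma_n^2$,
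\[
\theta(P_{n,h})-\theta=\frac{E^*\{\zeta(T)\exp(s\xi)\}}{E^*\exp(s\xi)}=\{h+o(1)\}\frac{\sigma_n}{n^{1/2}} .
\]
For such a family and parameter, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the normalized risk in (ii) from below by the second moment of a standard normal variable, which is one. \qed

\end{document}
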